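\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\tbt}{\tilde{\boldsymbol\theta}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Transformers Learn Sparse XOR\\ with Polylogarithmic Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse XOR is a basic test of whether a model can find a few relevant coordinates among $d$. Han and Ghoshdastidar showed that a two-head softmax Transformer passes this test in one gradient step, with embedding dimension $m=\mathrm{polylog}(d)$. We give a short, self-contained proof of their theorem. A single deterministic expansion around uniform attention reduces the problem to comparing two scalar random variables, and the comparison takes one variance and one density bound. The proof also weakens the requirement $m\ge(\log d)^4$ to $m\gg(\log d)^2$. It gives the stated success probability $1-m^{-C}$ whenever $m$ is at most polynomial in $d$, and $1-\min\{m,d\}^{-1/5}$ with no upper limit on $m$. Finally, we show that this distinction is unavoidable: for large $m$, both heads choose the same position with probability of order $d^{-1/2}$.
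\end{abstract}

\section{Introduction}
Parities are a common benchmark for feature learning, because no single input bit says anything about the label \citep{DanielyM20,Barak22}. The smallest case is sparse XOR, where $\bx$ is uniform on $\{\pm1\}^d$ and $y=-x_{i^*}x_{j^*}$ for a hidden pair $i^*\ne j^*$. Two-layer feed-forward networks learn this function by stochastic gradient descent \citep{Glasgow24}, but each neuron of a dense first layer already has $d$ weights.

Attention can avoid this cost, since a query of small dimension can single out one of $d$ nearly orthogonal positional embeddings. \citet{HanG25} proved that one gradient step finds suitable queries for sparse XOR. Their proof, the only one we know of, splits the exact gradient into four sums and estimates each against every position. The estimates rest on a concentration lemma for softmax-weighted sums of embeddings, which is laborious because the weights depend on the embeddings they multiply.

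We show that this dependence need not be analyzed. If all initial inner products are at most $\eps\asymp\sqrt{(\log d)/m}$, then the weights are uniform up to a relative error of order $\eps$. Such an error enters an attention logit multiplied by a second small inner product, so it costs about $\eps^2$. This is far below the initial asymmetry between the heads, which is of order $m^{-1/2}$. The observation leads to a short proof of the following.

\begin{theorem}[\textbf{Main Result, Informal Version of Theorem~\ref{thm:main}}]
Let $d\to\infty$ and $m\gg(\log d)^2$. With probability tending to one, a single large population gradient step sends the two heads of a Transformer with $2m$ trainable parameters to the two hidden positions. The loss on every input is then smaller than any fixed power of $1/d$.
\end{theorem}

Three points accompany this result. First, it implies the theorem of Han and Ghoshdastidar (Section~\ref{sec:recover}). Second, their formal statement omits an upper bound on $m$, although their lemmas assume $m\in\mathrm{polylog}(d)$. We show that a polynomial upper bound is both sufficient and necessary for that statement (Section~\ref{sec:range}). Third, the proof treats support discovery and head specialization in one calculation (Section~\ref{sec:compare}).

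\section{Preliminaries}
The setting is that of \citet{HanG25}, who also explain how it arises from a standard single-layer Transformer. Logarithms are natural.

\subsection{Model Architecture}
Position $i\in[d]$ carries a frozen embedding $\bv_i\in\mathbb R^m$. The trainable parameters are two queries $\bt,\tbt\in\mathbb R^m$, one per head. The attention weights and the output are
\[
\gamma_i=\frac{e^{\ip{\bt}{\bv_i}}}{\sum_j e^{\ip{\bt}{\bv_j}}},\qquad
\tg_i=\frac{e^{\ip{\tbt}{\bv_i}}}{\sum_j e^{\ip{\tbt}{\bv_j}}},\qquad
f(\bx)=-\Big(\sum_i\gamma_ix_i\Big)\Big(\sum_i\tg_ix_i\Big).
\]

\subsection{Training and Initialization}
The vectors $\bt^{(0)},\bv_1,\dots,\bv_d$ are independent and uniform on $\mathbb S^{m-1}$, and $\tbt^{(0)}=-\bt^{(0)}$. After relabeling the positions, the target is $y=-x_1x_2$. The instance loss is $\ell(\bx)=(y-f(\bx))^2\le4$, and the population loss $\cL$ is its mean over uniform $\bx\in\{\pm1\}^d$. Training consists of the update
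\[
\bt^{(1)}=\bt^{(0)}-\eta\nabla_{\bt}\cL,\qquad
\tbt^{(1)}=\tbt^{(0)}-\eta\nabla_{\tbt}\cL,
\]
with both gradients evaluated at initialization. We say that a head \emph{selects} position $k$ if its weight on $k$ after the update is at least $1-d^{-\sqrt m}$.

\section{Main Result and Discussions}

\begin{theorem}[\textbf{One Gradient Step Learns Sparse XOR}]\label{thm:main}
There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, $m\ge(\log d)^2$ and $\eta\ge m^{3/2}d^2$. With probability at least
\[
1-C_0\Big(\frac{\log d}{\sqrt m}+\frac1{\sqrt d}\Big),
\]
one head selects position $1$, the other selects position $2$, and the updated model satisfies $\ell(\bx)\le16\,d^{-2\sqrt m}$ for all $\bx\in\{\pm1\}^d$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first relate the statement and the argument to the original ones.

\subsection{The Original Guarantee Follows}\label{sec:recover}
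The next corollary has the form of Theorem~2 of \citet{HanG25}.

\begin{corollary}[\textbf{The Theorem of Han and Ghoshdastidar}]\label{cor:original}
For every $C''>0$ there is $C'>0$ such that the following holds for all $d\ge2$, $m\ge(\log d)^4$ and $\eta\ge m^{3/2}d^2$. With probability at least $1-\min\{m,d\}^{-1/5}$, the updated heads put weight at least $1-C'd^{-C''}$ on distinct positions of the support, and
\[
\ell(\bx)\le C'd^{-C''}\qquad\text{for all }\bx\in\{\pm1\}^d.
\]
In particular, if $m\le d^B$ for a constant $B\ge1$, the probability is at least $1-m^{-C}$ with $C=1/(5B)$.
\end{corollary}

\begin{proof}
Since $\log d\le m^{1/4}$, the failure probability in Theorem~\ref{thm:main} is at most $2C_0\min\{m,d\}^{-1/4}$. For $d$ at least some constant $d_1\ge d_0$, this is at most $\min\{m,d\}^{-1/5}$, and also $\sqrt m\ge C''$. Take $C'=16d_1^{C''}$, so that both conclusions hold trivially for $d<d_1$. Finally, $m\le d^B$ gives $\min\{m,d\}\ge m^{1/B}$.
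\end{proof}

\subsection{The Polynomial Range of $m$ Cannot Be Enlarged}\label{sec:range}
The range $m\le d^B$ contains the polylogarithmic regime in which the original proof is carried out. Beyond polynomial $m$, the probability $1-m^{-C}$ is unattainable, because the term $d^{-1/2}$ in Theorem~\ref{thm:main} is sharp.

\begin{proposition}[\textbf{Head Collapse, complete proof in Appendix~\ref{app:collapse}}]\label{prop:collapse}
Let $d$ be sufficiently large, $m\ge d^2$ and $\eta\ge m^{3/2}d^2$. With probability at least $1/(200\sqrt d)$, both heads select the same position, and $\ell(\bx)\ge1$ whenever $x_1\ne x_2$.
\end{proposition}

Given any $C,C',C''>0$, take $d$ so large that $C'd^{-C''}<1$ and the proposition applies. A guarantee $\ell\le C'd^{-C''}$ with probability $1-m^{-C}$ then forces $m<d^2$ or $m^C\le200\sqrt d$. Thus the original statement is false if it is read as allowing arbitrarily large $m$. Corollary~\ref{cor:original} proves it for every growth rate of $m$ at which it is true.

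\subsection{One Expansion Replaces the Softmax Concentration Analysis}\label{sec:compare}
We keep the overall plan of \citet{HanG25}: the gradient favors the support, the opposite initial queries break the tie inside it, and a density bound keeps the initial asymmetry away from zero. Three parts of their argument are no longer needed.

\textbf{(i) Concentration of softmax-weighted sums.} The original bound on $\sum_{j\ne i}\gamma_j\ip{\bv_i}{\bv_j}$ uses integration by parts on the sphere, McDiarmid's inequality for a vector norm, and Hoeffding's inequality for the normalizer. Here the weights are replaced by $1/d$ deterministically. One unweighted average remains, and we need only its variance.

\textbf{(ii) Term-by-term gradient estimates.} Three of the four original sums come from $\E_{\bx}[f(\bx)^2]$. The partial derivatives of this quantity in the attention weights are nearly equal, and the softmax derivative cancels their common value. This handles all three sums at once.

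\textbf{(iii) Separate dominance and specialization lemmas.} We show directly that one logit of each head exceeds all its other logits.

\section{Proof of Main Theorem}\label{sec:proof}
Throughout, $\cO(z)$ is a quantity of absolute value at most an absolute constant times $z$. The facts about the sphere that we use are standard and are listed in Lemma~\ref{lem:sphere}. Put
\[
\eps=3\sqrt{\frac{\log d}{m}},\qquad \rho=\eps\Big(\eps+\frac1d\Big).
\]
Since $\eps\le3/\sqrt{\log d}$, we can make $\eps+1/d$ smaller than any given constant by increasing $d_0$. Let $\cE$ be the event that all pairwise inner products among $\bt^{(0)},\bv_1,\dots,\bv_d$ are at most $\eps$ in absolute value. Lemma~\ref{lem:sphere}(a) and a union bound give
\begin{equation}\label{eq:event}
\PP(\cE^c)\le d(d+1)\,d^{-9/2}\le d^{-2}.
\end{equation}
Write $\bar\bv=\frac1d\sum_i\bv_i$. The outcome of training is decided by the two scalars
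\[
X=\ip{\bt^{(0)}}{\bv_1-\bv_2},\qquad
Y=\ip{\bar\bv}{\bv_1-\bv_2}=\frac1d\sum_{i\ge3}\ip{\bv_i}{\bv_1-\bv_2},
\]
where the last equality uses $\ip{\bv_1+\bv_2}{\bv_1-\bv_2}=0$. As the next lemma shows, $X$ pushes the heads toward different positions and $Y$ pushes them toward the same one.

\begin{lemma}[\textbf{Gradient near Uniform Attention}]\label{lem:grad}
On $\cE$, the vector $\bg=-\frac{d^2}{2}\nabla_{\bt}\cL$ at initialization satisfies
\begin{align}
\ip{\bg}{\bv_k}&=\mathbf 1\{k\le2\}+\cO(\eps+1/d)\qquad\text{for all }k\in[d],\label{eq:coarse}\\
\ip{\bg}{\bv_1-\bv_2}&=2(X-Y)+\cO(\rho).\label{eq:fine}
\end{align}
The same holds for $-\frac{d^2}{2}\nabla_{\tbt}\cL$, with $-X$ in place of $X$.
\end{lemma}

\begin{proof}
The initial logits lie in $[-\eps,\eps]$, so every $\gamma_i$ and $\tg_i$ equals $(1+\cO(\eps))/d$. Expanding the square in the loss and differentiating the softmax give
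\[
\cL=1-2(\gamma_1\tg_2+\gamma_2\tg_1)+Q,\qquad
\nabla_{\bt}\gamma_i=\gamma_i\Big(\bv_i-\sum_j\gamma_j\bv_j\Big),
\]
where $Q=\E_{\bx}[f(\bx)^2]$ is a polynomial in the weights.

For fixed $i$, the mean $\E_{\bx}[x_ix_jx_kx_l]$ is $1$ for the $3d-2$ triples $(j,k,l)$ in which the four indices pair up, and is $0$ otherwise. Therefore
\[
Q_i:=\frac{\partial Q}{\partial\gamma_i}
=2\sum_{j,k,l}\gamma_j\tg_k\tg_l\,\E_{\bx}[x_ix_jx_kx_l]
=\frac{2(3d-2)}{d^3}+\cO(\eps/d^2).
\]
The leading term does not depend on $i$, so it cancels in the chain rule:
\[
\nabla_{\bt}Q=\sum_i\gamma_i\Big(Q_i-\sum_j\gamma_jQ_j\Big)\bv_i=\sum_i\cO(\eps/d^3)\,\bv_i .
\]
Set $a=d^2\gamma_1\tg_2$ and $b=d^2\gamma_2\tg_1$, both of which are $1+\cO(\eps)$. Then
\[
\bg=a\bv_1+b\bv_2-(a+b)\sum_i\gamma_i\bv_i-\frac{d^2}{2}\nabla_{\bt}Q
=a\bv_1+b\bv_2-2\bar\bv+\sum_i\cO(\eps/d)\,\bv_i .
\]
For each $k$ we have $\frac1d\sum_i|\ip{\bv_i}{\bv_k}|\le\eps+1/d$. Hence $|\ip{\bar\bv}{\bv_k}|\le\eps+1/d$, and the last sum has inner product $\cO(\rho)$ with $\bv_k$. This proves \eqref{eq:coarse}, and also gives
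\[
\ip{\bg}{\bv_1-\bv_2}=(a-b)\big(1-\ip{\bv_1}{\bv_2}\big)-2Y+\cO(\rho).
\]
The initial queries are opposite, so $a/b=(\gamma_1/\gamma_2)(\tg_2/\tg_1)=e^{2X}$. Since $|X|\le2\eps$, the first term on the right is $(e^{2X}-1)(1+\cO(\eps))=2X+\cO(\eps^2)$. This proves \eqref{eq:fine}.

Exchanging the heads leaves $\cL$, $\cE$ and $Y$ unchanged and negates $X$, which gives the last claim.
\end{proof}

The large learning rate turns these gradient gaps into a choice of position.

\begin{corollary}[\textbf{Selection Rule}]\label{cor:select}
There is an absolute constant $K>0$ such that, on $\cE$, the first head selects position $1$ if $X-Y\ge K\rho$, and position $2$ if $X-Y\le-K\rho$. The second head follows the same rule with $-X$ in place of $X$.
\end{corollary}

\begin{proof}
Let $K$ exceed by one the implied constant in \eqref{eq:fine}, and suppose $X-Y\ge K\rho$. Then $\ip{\bg}{\bv_1-\bv_2}\ge\rho\ge\eps^2$. For $k\ge3$, \eqref{eq:coarse} gives $\ip{\bg}{\bv_1-\bv_k}\ge1/2\ge\eps^2$. Since $\bt^{(1)}=\bt^{(0)}+2\eta d^{-2}\bg$, every $k\ne1$ satisfies
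\[
\ip{\bt^{(1)}}{\bv_1-\bv_k}\ge2m^{3/2}\eps^2-2=18\sqrt m\log d-2\ge(\sqrt m+1)\log d .
\]
Each such $k$ thus has updated weight at most $d^{-\sqrt m-1}$, so the head selects position $1$. The other cases follow by exchanging the two positions or the two heads.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cE$ holds and $|X|\ge|Y|+K\rho$. Then $X-Y$ and $-X-Y$ have opposite signs and absolute values at least $K\rho$, so one head selects position $1$ and the other selects position $2$. The weighted bit sum of a head that selects $k$ lies in $[-1,1]$ and is within $2d^{-\sqrt m}$ of $x_k$. Hence $|f(\bx)+x_1x_2|\le4d^{-\sqrt m}$ for every $\bx$, which is the claimed loss bound.

It remains to compare $|X|$ with $|Y|$. Given $\bv_1,\bv_2$, the terms $\ip{\bv_i}{\bv_1-\bv_2}$ for $i\ge3$ are independent and centered, with variance $\|\bv_1-\bv_2\|^2/m\le4/m$. Thus $\E|Y|\le(\E Y^2)^{1/2}\le2/\sqrt{dm}$.

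Now condition on all the embeddings, which fixes $Y$ and leaves $\bt^{(0)}$ uniform. If $\|\bv_1-\bv_2\|\ge1$, then Lemma~\ref{lem:sphere}(b) bounds the conditional probability of $|X|<|Y|+K\rho$ by $\sqrt m\,(|Y|+K\rho)$. Since $\cE$ implies $\|\bv_1-\bv_2\|\ge1$, the total failure probability is at most
\[
\PP(\cE^c)+\sqrt m\,\big(\E|Y|+K\rho\big)
\le\frac1{d^2}+\frac2{\sqrt d}+K\Big(\frac{9\log d}{\sqrt m}+\frac{3\sqrt{\log d}}{d}\Big)
\le C_0\Big(\frac{\log d}{\sqrt m}+\frac1{\sqrt d}\Big).\qedhere
\]
\end{proof}

\section{Conclusion}
Up to a small margin, the two heads follow the signs of $X-Y$ and $-X-Y$. They split the support because $X$ is typically of size $m^{-1/2}$, while $Y$ is smaller by a factor $\sqrt d$. This comparison proves the theorem of \citet{HanG25} and also explains how training can fail. Appendix~\ref{app:related} discusses related work.

\textbf{Limitations and Future Work.} We treat the population gradient, as the original main theorem does, and do not revisit its finite-sample corollary. The constants are not optimized. The condition $m\gg(\log d)^2$ comes from bounding every inner product by the largest one, and we do not claim that it is necessary. The argument also uses two opposite initial queries, so parities of higher degree would need another way to separate the heads.

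\appendix

\section{Helper Lemma}
\begin{lemma}[\textbf{One Coordinate of a Random Unit Vector}]\label{lem:sphere}
Let $m\ge3$, and let $\xi$ be the inner product of a uniform point of $\mathbb S^{m-1}$ with a fixed unit vector. For every $t\ge0$:
\begin{enumerate}
\item[(a)] $\PP(|\xi|\ge t)\le2e^{-mt^2/2}$;
\item[(b)] $\PP(|\xi|\le t)\le t\sqrt m$, and the density of $|\xi|$ is nonincreasing;
\item[(c)] $\E\xi=0$, $\E\xi^2=1/m$ and $\E\xi^4=3/(m(m+2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the spherical cap bound \citep[Lemma~2.2]{Ball97}, applied to two opposite caps. The density of $\xi$ on $[-1,1]$ is $c_m(1-z^2)^{(m-3)/2}$, where $c_m=\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m-1}2))$. Log-convexity gives $\Gamma(\frac m2)^2\le\frac{m-1}{2}\Gamma(\frac{m-1}2)^2$, so $c_m\le\sqrt m/2$, and (b) follows. Part (c) holds because $\xi$ is symmetric and $\xi^2$ has the $\mathrm{Beta}(\frac12,\frac{m-1}2)$ distribution.
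\end{proof}

\section{Complete Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}
This appendix is not used in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}. We keep the notation of Section~\ref{sec:proof}.

\begin{proof}
Let $\mathbf w=(\bv_1-\bv_2)/\|\bv_1-\bv_2\|$, and put
\[
\xi_0=\ip{\bt^{(0)}}{\mathbf w},\qquad
Z=\frac1d\sum_{i\ge3}\ip{\bv_i}{\mathbf w},\qquad
\tau=\frac1{4\sqrt{dm}} .
\]
Conditioning on $\bv_1,\bv_2$ shows that the $d-1$ inner products here are independent copies of $\xi$. Moreover, $(X,Y)=\|\bv_1-\bv_2\|\,(\xi_0,Z)$.

By Lemma~\ref{lem:sphere}(c), $\E Z^2=(d-2)/(d^2m)\ge8\tau^2$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives
\[
\PP(|Z|\ge2\tau)\ge\PP\big(Z^2\ge\tfrac12\E Z^2\big)\ge\frac{(\E Z^2)^2}{4\,\E Z^4}\ge\frac1{12}.
\]
By Chebyshev's inequality, $\PP(|\xi_0|\le2/\sqrt m)\ge3/4$. The density of $|\xi_0|$ is nonincreasing, so
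\[
\PP(|\xi_0|\le\tau)\ge\frac{\tau}{2/\sqrt m}\cdot\frac34=\frac{3}{32\sqrt d}.
\]
By the independence of $Z$ and $\xi_0$, and by \eqref{eq:event}, the events $|Z|\ge2\tau$, $|\xi_0|\le\tau$ and $\cE$ hold together with probability at least $1/(128\sqrt d)-d^{-2}\ge1/(200\sqrt d)$ for large $d$.

On their intersection, $\|\bv_1-\bv_2\|\ge1$ and hence $|Y|-|X|\ge\tau$. Since $m\ge d^2$,
\[
\frac\rho\tau=36\sqrt{\frac dm}\,\log d+12\sqrt{\frac{\log d}{d}}\le\frac{48\log d}{\sqrt d},
\]
so $\tau\ge K\rho$ for large $d$. Thus $X-Y$ and $-X-Y$ have the same sign and absolute values at least $K\rho$. By Corollary~\ref{cor:select}, both heads select the same position, and therefore $|f(\bx)+1|\le4d^{-\sqrt m}\le1$ for all $\bx$. If $x_1\ne x_2$, then $y=1$ while $f(\bx)\le0$, so $\ell(\bx)\ge1$.
\end{proof}

\section{Related Work}\label{app:related}
\paragraph{One-Step Analyses of Parity.}
The model, the one-step theorem and the use of opposite initial queries are due to \citet{HanG25}. Earlier, \citet{KimS25} showed that a Transformer with one-hot positions and supervised intermediate steps learns parity in one update. They compute the gradient at exactly uniform attention by counting the products of bits that are identically one. The count in Lemma~\ref{lem:grad} is a small instance of the same device. Here the attention is only approximately uniform, and its deviation from uniformity is what separates the heads.

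\paragraph{Nearly Orthogonal Positional Embeddings.}
\citet{Sanford23} used such embeddings to represent sparse averaging with width logarithmic in the sequence length. \citet{Wang24} proved that gradient descent learns a version of that task at logarithmic width, using resampled positional encodings whose symmetry simplifies the dynamics. In the present setting the embeddings are drawn once, and $Y$ measures the asymmetry left by that draw.

\paragraph{Head Specialization.}
\citet{Sagitova26} analyze stochastic gradient descent for multi-head attention in a high-dimensional single-location model, where an unspecialized phase is followed by specialization in stages. The setting here is narrower, which allows the outcome of training to be read from two scalars at initialization.

\end{document}
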